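# A 1 − 1/e Barrier for Reusable Resource Allocation with Dependent Returns, Attained for Long Episodes or Large Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao, Liu and Song [2024] study a platform that prices and allocates reusable products over repeated episodes. Their algorithm learns hazard rates, plans with a linear value function, and targets half of the optimal revenue. We ask how far such a method can raise the factor $1/2$. In their model, we construct instances on which no value function that is additive across products can certify, through the Bellman inequality, more than $1-1/e+\epsilon$ of the optimum. We then keep the hazard rates but let simultaneous returns be dependent, in a way that may vary with the state. The barrier now binds every learning algorithm: exceeding it by a constant takes time exponential in the number of products, even if all hazard rates and rewards are known. The barrier is tight as episodes become long relative to usage times, or as capacities grow. In either limit, a polynomial-time greedy policy approaches $1-1/e$ with $\tilde O(\sqrt T)$ regret under any such dependence. For arbitrary horizons and capacities, we obtain $0.507$.

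**Keywords:** reusable resources, linear value function approximation, dependent returns, regret lower bound

## 1 Introduction

Hospital beds, servers and advertising slots are lent for a random time and then used again. Wang et al. [2024] model this as an episodic Markov Decision Process (MDP) with time-varying rewards. They describe usage times by hazard rates and approximate the value function by a linear function of the state. Both choices concern one rental at a time, which makes the method tractable. Its full information guarantee is $1/2$ of the optimal revenue, and its regret is measured against that fraction.

Their MDP also assumes that products return independently. This can fail in their motivating application, where one change in a recommendation system may end the exposure of many posts at once. However, the expectation of a linear function depends only on marginal probabilities, and the factor $1/2$ survives without independence. We show that this robustness has a cost: a method that cannot see dependence is limited by the worst dependence.

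**Main contributions:**

1. **Limits in the original model.** With independent returns, the linear form of Wang et al. cannot certify more than $1/2+\epsilon$ on their state space, whatever the weights. No function that is additive across products can certify more than $1-1/e+\epsilon$ (Theorem 4.2).

2. **A lower bound for all algorithms.** Suppose the joint law of returns may depend on the state, subject to the hazard rates. Then every learner has linear $(1-1/e+\epsilon)$-regret for $2^{\Omega(\epsilon N)}$ steps on some instance with $N$ products. This holds at every capacity, with two prices and one customer type (Theorem 5.1).

3. **A matching algorithm in two regimes.** Let $H$ be the episode length, $D$ the maximum usage time and $c$ the smallest capacity. Under any such dependence, also with several customer types of known frequencies, a greedy policy earns the fraction
$$\alpha_0=\max\Big\{\Big(1-\frac1e\Big)\frac{H-D+1}{H+D-1},\ \ 1-\Big(1+\frac1c\Big)^{-c},\ \ 0.507\Big\}\tag{1}$$
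of the optimum, with $\tilde O(\sqrt T)$ regret (Theorems 4.1 and 5.2). Its value function is still linear, but identical units receive different weights.

The best learnable ratio under dependence therefore tends to $1-1/e$ as $H/D\to\infty$ or $c\to\infty$. We do not determine it when both are bounded.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithms and the hard instance, Section 5 the regret bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Reusable Resource Allocation

The closest works are Rusmevichientong et al. [2020], who introduced the linear approximation with guarantee $1/2$, and Wang et al. [2024]. With independent usage times, Feng et al. [2022] obtain ratios tending to one as capacities grow, and Gurushankar [2026] proves mean-field optimality of an index policy. Our lower bound shows that large capacities do not remove the loss under unknown dependence.

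For blocking bandits over long horizons, Basu et al. [2019] obtain $1-1/e$ with deterministic delays. Atsidakou et al. [2021] obtain $1/2$ with stochastic delays and combinatorial actions. Neither model has prices that affect usage times.

Under adversarial arrivals, Goyal et al. [2025] reach $1-1/e$ at large capacities, and they also rank identical units. At unit capacities, Cheng [2026] reaches $1-1/e$ for a common deterministic duration, and Bei et al. [2026] exceed $1/2$ for independent random durations. Chowdhury [2026] extends the ratio $1-(1+1/c)^{-c}$ of Kalyanasundaram and Pruhs [2000] to deterministic durations. Our Algorithm 2 uses the same geometric levels.

### 2.2 Function Approximation and Dependence

We bound the optimum by the duality argument used in approximate linear programming (Adelman [2007]). Crediting a busy unit in each step follows the amortized analysis of Guha et al. [2010]. Letting units raise prices one after another comes from Dobzinski et al. [2010]. The random order and deletion argument behind Algorithm 1 are those of Ranking (Karp et al. [1990], Devanur et al. [2013]). Appendix A.4 uses the online LP constraint of Papadimitriou et al. [2021].

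Agrawal et al. [2012] study the price of ignoring correlations in one-shot optimization. Wu et al. [2026] prove polynomial sample complexity for weakly coupled MDPs with independent components. Hiding a good configuration among exponentially many is a standard device (Du et al. [2020]). What is new here is a pair of return laws with the same hazard rates and a revenue ratio of $1-1/e$, together with a policy that matches this ratio.

## 3 Model Formulation

### 3.1 Problem Description

There are $N$ products, and product $i$ has $C_i$ units. Let $n=\sum_iC_i$ and $c=\min_iC_i$, and let $i(u)$ be the product of unit $u$. The prices are $p_1,\dots,p_M\in[0,p_{\max}]$. The horizon $T=KH$ consists of $K$ episodes, each starting with all units idle. A rental lasts at most $D$ periods. Rentals are cut off when the episode ends, so we take $D\le H$.

Each step has five stages. Every probability and mean below is conditional on everything before that stage.

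1. A customer of type $g\in[G]$ arrives, with known probability $\lambda_g$.
2. The platform sees $g$ and offers one idle unit at one price, or nothing.
3. An offer of product $i$ at price $p_j$ is declined with probability $q^g_{i,j,0}$. Otherwise the price is paid and the first period of use begins.
4. Each unit in its $l$-th period yields an observed reward in $[0,1]$ with mean $r^g_{i,l}$.
5. Each unit in its $l$-th period returns with probability $q^g_{i,j,l}$, where $q^g_{i,j,D}=1$.

In the last two stages, $(i,j,g)$ refers to the unit's own rental. The main model of Wang et al. has $G=1$, and their Appendix F introduces types.

### 3.2 MDP Formulation

The state records whether each unit is idle and, if not, the price, type and age of its rental. Stage 5 fixes only the marginal return probabilities.

**Definition 3.1.** *A transition kernel is hazard-consistent if it satisfies stages 1–5. The joint law of the returns within a step is otherwise arbitrary, and may depend on the rentals in progress.*

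Wang et al. use the kernel $\mathbb P^{\rm ind}$ with independent returns. Let $V^*$ be the optimal expected revenue of one episode when the kernel is known.

**Definition 3.2.** *A certificate is a sequence of functions with $\hat V_{H+1}=0$ and*
$$\hat V_h(\mathbf s)\le\sum_g\lambda_g\max_a\,(r+\mathbb P\hat V_{h+1})(\mathbf s,g,a)\qquad\text{for all }\mathbf s,h,\tag{2}$$
*where $r$ is the expected one-step revenue. Its value is $\hat V_1$ at the all-idle state.*

By backward induction, the policy that is greedy for a certificate earns at least its value. In particular, the value is at most $V^*$. Proposition 4.3 of Wang et al. is proved in this way.

An offer at step $h$ has *kind* $o=(i,j,g,L)$, where $L=L_h:=\min\{D,H-h+1\}$. Define
$$S_o(l)=\prod_{m=0}^{l-1}(1-q^g_{i,j,m}),\qquad v_o=S_o(1)p_j+\sum_{l=1}^{L}S_o(l)r^g_{i,l}.$$
Condition on the history when the offer is made. By the tower rule, under every hazard-consistent kernel, the rental reaches period $l\le L$ with probability $S_o(l)$, and its expected revenue is $v_o$. Its revenue never exceeds $R:=p_{\max}+D$.

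## 4 Methodology

### 4.1 Full Information Setting

To cover learning as well, we let the planner use any *optimistic table*. This is a family of numbers $\bar v_o\ge v_o$ and $0\le\bar S_o(l)\le S_o(l)$, for $2\le l\le L$, with $\bar S_o(l)$ nonincreasing in $l$. The true table $(v,S)$ is one example.

A *rent schedule* $\mu\ge0$ charges $\mu_{u,h}$ if unit $u$ is busy at the start of step $h$. Write $|\mu|=\sum_{u,h}\mu_{u,h}$. The *index* of a unit is its best revenue net of rent:
$$I^g_{u,h}(\mu)=\max_j\Big(\bar v_o-\sum_{l=2}^{L_h}\bar S_o(l)\mu_{u,h+l-1}\Big)^+,\qquad o=(i(u),j,g,L_h).$$
The *greedy policy* offers the idle unit with the largest index, at a maximizing price, if that index is positive. We call $\mu$ *admissible* if
$$\sum_{u\in A}\mu_{u,h}\le\sum_g\lambda_g\max_{u\in A}I^g_{u,h}(\mu)\qquad\text{for every step }h\text{ and set of units }A.\tag{3}$$
A maximum over the empty set is zero. For *thresholds* $\theta^g_h\ge0$, write $|\theta|=\sum_{h,g}\lambda_g\theta^g_h$.

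**Proposition 4.1.** *The following hold under every hazard-consistent kernel.*

*(a) If $\mu$ is admissible for the true table, there is a certificate of value $|\mu|$ that is linear in the indicators of the unit states. The greedy policy is greedy for this certificate.*

*(b) For any optimistic table, if $\nu_{u,h}\ge\sum_g\lambda_g(I^g_{u,h}(\nu)-\theta^g_h)^+$ for all $u,h$, then $V^*\le|\theta|+|\nu|$.*

For $G=1$, the offline algorithm of Wang et al. splits the largest index at each step equally among the units of the product that attains it. This schedule is admissible. Taking $\theta_h$ to be that index in (b) gives $V^*\le2|\mu|$. Thus their factor $1/2$ does not need independence.

We instead process the units one at a time. Each unit is charged only for what it adds to the units before it.

---

**Algorithm 1: Random-Order Rents**

1. Define $J_i^g(x)=\max_j\big(\bar v_o-x\sum_{l=2}^D\bar S_o(l)\big)^+$, where $o=(i,j,g,D)$. Set $\theta^g=0$ for all $g$.
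2. For each unit $u$, in uniformly random order:
   - let $x_u\ge0$ solve $x=\sum_g\lambda_g(J^g_{i(u)}(x)-\theta^g)^+$;
   - set $\theta^g\leftarrow\max\{\theta^g,J^g_{i(u)}(x_u)\}$ for all $g$.
3. Output $\mu_{u,h}=x_u$ for $h\le H-D+1$, and zero afterwards.

---

The right side of the equation is continuous, nonincreasing and piecewise linear. Hence $x_u$ is unique and easy to compute.

---

**Algorithm 2: Fixed-Order Rents**

1. Give the $k$-th unit of product $i$ the label $\gamma_u=(1+1/C_i)^{-k}$. Set all $\theta^g_h=0$.
2. For each unit $u$ in increasing order of labels, and for $h=H,\dots,1$:
   - set $\mu_{u,h}=\sum_g\lambda_g(I^g_{u,h}(\mu)-\theta^g_h)^+$;
   - set $\theta^g_h\leftarrow\max\{\theta^g_h,I^g_{u,h}(\mu)\}$ for all $g$.

---

Algorithm 3, in Appendix A.4, covers short episodes with unit capacities.

**Theorem 4.1.** *For any optimistic table, Algorithms 1–3 output admissible schedules in time polynomial in $n,M,G,H$. Under every hazard-consistent kernel, their values $E|\mu|$ are at least $V^*$ times the first, second and third term of (1), respectively.*

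With full information, the appropriate algorithm therefore gives a greedy policy earning at least $\alpha_0V^*$ in expectation.

### 4.2 Limits of Linear Approximation

Fix $\epsilon\in(0,1/e]$ and put $\eta=\epsilon/10$. The instance $\mathcal I(N,c)$ has $N$ products of capacity $c$, where $n=Nc\ge\eta^{-3}$.

- There is one customer type and there are two prices, $\eta/2$ and $\eta$. Every offer is accepted.
- A rental yields reward $1$ in its first period and $0$ afterwards.
- The hazard rate is $1/n$ in every period before $D=\lceil n\ln(1/\eta)\rceil+1$.
- The episode length is any $H\ge D/\eta$.

A unit in its $D$-th period always returns. Any other unit in use returns if its coin, of bias $1/n$, shows heads. Three hazard-consistent kernels differ in how the coins are shared.

- Under $\mathbb P^{\rm ind}$, every unit has a private coin in each step.
- Under $\mathbb P^{\rm sh}$, all units use one common coin in each step.
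- The kernel $\mathbb P^\sigma$ has a secret price vector $\sigma\in\{1,2\}^N$. A step is *triggered* if, after stage 3, at least $\eta N$ products are in use and every unit $u$ in use has price index $\sigma_{i(u)}$. Triggered steps use private coins. All other steps use the common coin.

**Proposition 4.2.** *Under $\mathbb P^{\rm sh}$, we have $V^*\le(1-1/e+4\eta)H$. Under $\mathbb P^{\rm ind}$ and every $\mathbb P^\sigma$, we have $V^*\ge(1-3\eta)H$.*

With private coins, a nearly full system frees about one unit per step. With the common coin, the stock runs out whenever $n$ steps pass without heads, which has probability about $1/e$.

**Theorem 4.2.** *Let returns be independent.*

*(a) On $\mathcal I(1,n)$, use the state space of Wang et al., which contains all vectors of counts by price and age that respect the capacity. Every certificate that is affine in these counts has value at most $(1/2+\epsilon)V^*$.*

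*(b) On $\mathcal I(n,1)$, every certificate of the form $\hat V_h(\mathbf s)=\sum_i\hat V_{i,h}(s_i)$ has value at most $(1-1/e+\epsilon)V^*$.*

Part (a) explains why our algorithms distinguish identical units. Part (b) shows that Algorithm 1 is asymptotically optimal among additive certificates. The theorem bounds what can be certified. A greedy policy may earn more under independence.

### 4.3 Online Case with Reinforcement Learning

Let $\ell=\ln(2NMGD^2T^2)$ and $rad(m)=\min\{1,\sqrt{D\ell/(2m)}\}$, with $rad(0)=1$. The factor $D$ accounts for dependence between overlapping rentals.

---

**Algorithm 4: Online Greedy Policy**

In each episode:

1. For each kind $o$, let $m_o$ count its offers in earlier episodes. Let $\hat v_o$ and $\hat S_o(l)$ be their empirical means, or zero if $m_o=0$.
2. Set $\bar v_o=\min\{R,\hat v_o+R\,rad(m_o)\}$ and $\bar S_o(l)=(\hat S_o(l)-rad(m_o))^+$.
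3. Compute $\mu$ by whichever of Algorithms 1–3 attains (1). Follow its greedy policy for the episode.

---

## 5 Regret Analysis

Define
$$Reg_\alpha(T)=\alpha KV^*-E[\text{total revenue}].$$
Wang et al. study $\alpha=1/2$. Our main lower bound is the following.

**Theorem 5.1.** *Let $\alpha=1-1/e+\epsilon$ and $T\le\eta2^{\eta N}$. Consider any randomized learner on $\mathcal I(N,c)$ that knows everything except $\sigma$. For some $\sigma$, its regret under $\mathbb P^\sigma$ satisfies*
$$Reg_\alpha(T)\ge\epsilon T/10.$$

*Proof sketch of Theorem 5.1:* Until a step is triggered, the learner sees only $\mathbb P^{\rm sh}$. Each step triggers at most a $2^{-\eta N}$ fraction of the secrets. The learner is thus held to the first bound of Proposition 4.2, while the benchmark earns the second.

**Theorem 5.2.** *Under every hazard-consistent kernel, Algorithm 4 satisfies*
$$Reg_{\alpha_0}(T)\le R+4D^2R\big(NMGH+\sqrt{NMG\,T\ell}\big).$$

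We have not optimized the polynomial factors, since our concern is the ratio.

**Corollary 5.2.1.** *Fix $\rho\ge1$ and an integer $c_0\ge1$, and consider all hazard-consistent instances with $H\ge\rho D$ and $c\ge c_0$. Let $\alpha^*$ be the supremum of those $\alpha$ for which some learner guarantees $Reg_\alpha(T)\le{\rm poly}(n,M,G,H,p_{\max})\,T^{1-\beta}$ on this class, for some fixed $\beta>0$. Then*
$$\max\Big\{\Big(1-\frac1e\Big)\frac{\rho-1}{\rho+1},\ 1-\Big(1+\frac1{c_0}\Big)^{-c_0},\ 0.507\Big\}\le\alpha^*\le1-\frac1e.$$

## 6 Conclusions

Hazard rates and linear value functions always support a ratio above $1/2$. Their limit is $1-1/e$ when episodes are long or capacities are large. Without independence, no other method can pass this limit with polynomially many samples.

**Discussions:** State-dependent sharing of coins is needed only to make learning exponentially slow. A fixed pattern already limits any policy computed from hazard rates and rewards alone. Use $M\ge H/\eta$ prices in $(0,\eta]$, and give a unit of product $i$ a private coin exactly when it is rented at a secret price $\sigma_i$. The proof of Proposition 4.2 still applies. For uniform $\sigma$, one episode finds a secret price with probability at most $H/M\le\eta$. The argument of Appendix B.1 then bounds the policy's ratio by $1-1/e+\epsilon$ for some $\sigma$.

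**Future Directions:** It remains open whether $1-1/e$ is attainable for all horizons and capacities. Our analysis of Algorithm 1 uses monotonicity of the threshold update, which can fail for time-dependent thresholds.

## Appendix A Proofs for Section 4

### A.1 Proof of Proposition 4.1

Let $A_h$ be the set of idle units at the start of step $h$. If unit $u$ is offered with kind $o$ at that step, put
$$\Delta_h=v_o-\sum_{l=2}^{L_h}S_o(l)\mu_{u,h+l-1}.$$
Put $\Delta_h=0$ if there is no offer. The sum in $\Delta_h$ is the conditional expectation of the rent that this rental incurs. Hence, for every policy and schedule,
$$E[\text{episode revenue}]=E\sum_h\Big(\Delta_h+\sum_{u\notin A_h}\mu_{u,h}\Big).\tag{4}$$

(a) Give an idle unit the weight $w^h_0=\sum_{t\ge h}\mu_{u,t}$. Give a unit that remains busy after $l$ periods the weight
$$w^h_l=r_{l+1}+q_{l+1}w^{h+1}_0+(1-q_{l+1})w^{h+1}_{l+1}.$$
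Here the unit, price and type are suppressed, and all weights vanish at $H+1$. Let $\hat V_h$ be the sum of the units' weights. Its value is $|\mu|$. We have
$$w^h_l-w^h_0=r_{l+1}-\mu_{u,h}+(1-q_{l+1})(w^{h+1}_{l+1}-w^{h+1}_0).$$
Unrolling this recursion gives $S_o(1)(p_j+r_1)+S_o(2)(w^{h+1}_1-w^{h+1}_0)=\Delta_h$. Therefore
$$(r+\mathbb P\hat V_{h+1})(\mathbf s,g,a)-\hat V_h(\mathbf s)=\Delta_h-\sum_{u\in A_h}\mu_{u,h}.$$
The greedy policy maximizes $\Delta_h$, so (3) gives (2).

(b) Apply (4) to $\nu$. By optimism,
$$\Delta_h\le\theta^g_h+\sum_{u\in A_h}(I^g_{u,h}(\nu)-\theta^g_h)^+.$$
The type is independent of $A_h$. Thus step $h$ contributes at most $\sum_g\lambda_g\theta^g_h+\sum_u\nu_{u,h}$ to (4). □

### A.2 Proof of Theorem 4.1: Algorithm 1

All three algorithms use the following fact.

**Lemma A.1.** *Let $a_1,\dots,a_n\ge0$ and $\delta_k=(a_k-\max_{m<k}a_m)^+$. Then $\sum_{k\in A}\delta_k\le\max_{k\in A}a_k$ for every set $A$.*

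*Proof.* The number $\delta_k$ is the length of the set of $z\ge0$ for which $k$ is the first index with $a_k>z$. These sets are disjoint, and the $k$-th lies in $[0,a_k]$. □

*Admissibility.* For $h\le H-D+1$, we have $L_h=D$ and $I^g_{u,h}(\mu)\ge J^g_{i(u)}(x_u)$. Apply Lemma A.1 to the numbers $J^g_{i(u)}(x_u)$ and average over $g$ to get (3). Later rents are zero.

*A bound on the optimum.* For a vector $\theta=(\theta^g)\ge0$, let $f_u(\theta)$ solve the equation in Algorithm 1. We claim that
$$Z:=\frac{V^*}{H+D-1}\le\lambda^\top\theta+\sum_uf_u(\theta).\tag{5}$$
We use Proposition 4.1(b) with the true table and $\theta^g_h=\theta^g$. Writing $x=f_u(\theta)$, set $\nu_{u,h}=x$ for $h<H$ and $\nu_{u,H}=Dx$.

For $h<H$, the expected rent of an offer is at least $x\sum_{l=2}^DS_o(l)$. This is an equality if $h+L_h-1<H$. Otherwise the last term of the rent is $S_o(L_h)Dx\ge x\sum_{l=L_h}^DS_o(l)$. Also, $v_o$ is nondecreasing in $L$. So the true index is at most $J^g_{i(u)}(x)$, and the required inequality follows from the definition of $x$.

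For $h=H$, the true index is at most $J^g_{i(u)}(x)+(D-1)x$. The required right side is then at most $Dx$. Hence $V^*\le H\lambda^\top\theta+(H+D-1)\sum_uf_u(\theta)$, which proves (5).

*Monotonicity.* Processing $u$ applies the map
$$\Psi_u(\theta)^g=\max\{\theta^g,J^g_{i(u)}(f_u(\theta))\}.$$
It satisfies $\Psi_u(\theta)\ge\theta$ and raises $\lambda^\top\theta$ by exactly $f_u(\theta)$. Both $f_u$ and $J_i^g$ are nonincreasing, so $\Psi_u$ preserves the coordinatewise order.

*Random order.* Generate the order by independent uniform times in $[0,1]$. Let $\theta(z)$ be the thresholds at time $z$, and let $\theta^{-u}(z)$ be those of the run that skips $u$. By monotonicity, $\theta^{-u}(z)\le\theta(z)$. The run without $u$ is independent of the time of $u$, so
$$m(z):=E[\lambda^\top\theta(z)]=\sum_u\int_0^zE f_u(\theta^{-u}(t))\,dt.$$
Using (5), for almost every $z$,
$$m'(z)\ge E\sum_uf_u(\theta(z))\ge Z-m(z).$$
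Since $m(0)=0$, we get $m(1)\ge(1-1/e)Z$. Finally, $E|\mu|=(H-D+1)m(1)$. □

### A.3 Proof of Theorem 4.1: Algorithm 2

The index $I^g_{u,h}$ depends only on later rents of $u$, so the algorithm is well defined. Admissibility follows from Lemma A.1.

Fix thresholds $\theta$. For a unit of product $i$, define $\nu_h=\sum_g\lambda_g(I^g_h(\nu)-\theta^g_h)^+$ backwards in $h$, and put $F_i(\theta)=\sum_h\nu_h$. Proposition 4.1(b) gives
$$V^*\le|\theta|+\sum_iC_iF_i(\theta).\tag{6}$$

The function $F_i$ is nonincreasing. To see this, let $w^h=\sum_{t\ge h}\nu_t$. Then $w^h$ is the average over $g$ of the maximum of $w^{h+1}$ and, over prices,
$$\bar v_o-\theta^g_h+w^{h+1}-\sum_{l=2}^{L_h}\bar S_o(l)(w^{h+l-1}-w^{h+l}).$$
Every coefficient of $w$ is nonnegative, because $\bar S_o$ is nonincreasing with values in $[0,1]$. Backward induction proves the claim.

Let $W_u=\sum_h\mu_{u,h}$, and let $\theta(z)$ be the thresholds after all labels at most $z$ are processed. Then
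$$|\theta(z)|=\sum_{u:\gamma_u\le z}W_u,\qquad F_{i(u)}(\theta(z))\le W_u\quad\text{for }z\ge\gamma_u.$$
Put $z_0=(1+1/c)^{-c}$. For each product $i$, the intervals $[\gamma_u,(1+1/C_i)\gamma_u]$ of its units cover $[z_0,1]$ and have lengths $\gamma_u/C_i$. Integrating (6) along $\theta(z)$ gives
$$(1-z_0)V^*\le\sum_u(1-\gamma_u)W_u+\sum_u\gamma_uW_u=|\mu|.\qquad\square$$

### A.4 Proof of Theorem 4.1: Algorithm 3

Take variables $y^g_{u,h,j}\ge0$, each associated with the kind $o=(i(u),j,g,L_h)$. Put $y^g_{u,h}=\sum_jy^g_{u,h,j}$ and
$$b_{u,h}=\sum_{t<h}\sum_{g,j}\lambda_g\,y^g_{u,t,j}\,\bar S_{(i(u),j,g,L_t)}(h-t+1),$$
where $\bar S(l)=0$ for $l>D$. Consider the linear program
$$\max\sum_{u,h,g,j}\lambda_gy^g_{u,h,j}\bar v_o\quad\text{s.t.}\quad\sum_uy^g_{u,h}\le1,\qquad y^g_{u,h}+b_{u,h}\le1.$$
The offer probabilities of an optimal policy, conditional on the current type, are feasible. Indeed, for these values $b_{u,h}$ is at most the probability that $u$ is busy. So the optimum is at least $V^*$.

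---

**Algorithm 3: Two-Label Rents**

1. Solve the program. Let $\tilde v^g_{u,h}=\sum_jy^g_{u,h,j}\bar v_o/y^g_{u,h}$, or zero if $y^g_{u,h}=0$.
2. Independently, label each unit $\gamma_u=0.54$ with probability $0.8$, and $\gamma_u=0.46$ otherwise.
3. For $h=H,\dots,1$:
   - for each $g$, sort the units by decreasing $a^g_{u,h}=1-\gamma_u(1-y^g_{u,h})$;
   - in this order, let $\delta^g_{u,h}$ be the increments of Lemma A.1 for $\tilde I^g_{u,h}=\min\{I^g_{u,h}(\mu),\tilde v^g_{u,h}\}$;
   - set $\mu_{u,h}=\sum_g\lambda_g\delta^g_{u,h}$.

---

Admissibility follows from Lemma A.1. The difference $\tilde v-\tilde I$ is at most the expected rent, averaged over prices according to $y$. Hence, for each unit,
$$\sum_{h,g}\lambda_gy^g_{u,h}(\tilde v^g_{u,h}-\tilde I^g_{u,h})\le\sum_hb_{u,h}\mu_{u,h}\le\sum_{h,g}\lambda_g(1-y^g_{u,h})\delta^g_{u,h}.$$
Multiply by $\gamma_u$ and sum over $u$. Suppressing $h,g$ inside the sum, we obtain
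$$|\mu|\ge\sum_{h,g}\lambda_g\sum_u\big[a_u\delta_u+\gamma_uy_u(\tilde v_u-\tilde I_u)\big].$$
Let $A_z=\{u:\tilde I_u>z\}$ and $B_z=\{u:\tilde v_u>z\}\supseteq A_z$. The inner sum equals
$$\int_0^\infty\Big(\max_{u\in A_z}a_u+\sum_{u\in B_z\setminus A_z}\gamma_uy_u\Big)dz.\tag{7}$$

The set $B_z$ does not depend on the labels. Suppose it is nonempty. Let $s=\sum_{u\in B_z}y_u\in(0,1]$, let $u_0$ maximize $y_u$ in $B_z$, and put $\kappa=y_{u_0}/s$. Define
$$X=\frac{0.54}{s}\sum_{u\in B_z\setminus\{u_0\}}y_u\mathbf 1\{\gamma_u=0.54\}.$$
We claim that
$$\sum_{u\in A_z}\gamma_uy_u-\max_{u\in A_z}a_u\le s(X-0.46)^+.$$
This is clear for empty $A_z$. If $A_z$ contains a unit labelled $0.46$, the maximum is at least $0.54$ and the sum is at most $0.54$. Otherwise the left side equals
$$0.54\Big(\sum_{u\in A_z}y_u-\max_{u\in A_z}y_u\Big)-0.46\le sX-0.46,$$
which proves the claim.

Now $EX=0.432(1-\kappa)$ and ${\rm Var}\,X\le0.046656\,\kappa(1-\kappa)$. For $t>m$, we have $(x-t)^+\le(x-m)^2/(4(t-m))$. Therefore
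$$E(X-0.46)^+\le\frac{0.011664\,\kappa(1-\kappa)}{0.028+0.432\kappa}\le0.017.$$
The last step holds because $0.011664\kappa^2-0.00432\kappa+0.000476$ has negative discriminant.

Since $E\gamma_u=0.524$, the integrand in (7) has expectation at least $0.507s$. Integrating gives $0.507\sum_uy_u\tilde v_u$. Summing over $h,g$ proves $E|\mu|\ge0.507V^*$. □

### A.5 Proof of Proposition 4.2

In this instance, $S(l)=(1-1/n)^{l-1}$ for $l\le D$, and $S(D)\le\eta$. Each rental earns between $1$ and $1+\eta$.

*Common coin.* Cut the episode after every heads. All units are idle at the start of each segment. The number of rentals in a segment is at most $\min\{\text{length},n\}$ plus the number of its rentals that reach period $D$. Over the episode, the latter count has expectation at most $\eta H$.

The sum of the minima counts the steps that are among the first $n$ of their segment. A step $h>n$ is such a step exactly when one of the previous $n$ coins showed heads. This has probability $1-(1-1/n)^n\le1-1/e+\eta$.

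Since $n\le D\le\eta H$, the expected number of rentals is at most $(1-1/e+3\eta)H$. Multiplying by $1+\eta$ proves the first bound.

*Secret prices.* Draw independent Bernoulli$(1-2\eta)$ variables $B_t$. When $B_t=1$ and some unit is idle, offer one at its secret price. Under this policy, fewer than $\eta n$ units are in use at any untriggered step.

Draw in advance all private coins of a potential rental starting at $t$. Let $Y_t$ be the duration these coins alone would give, and put
$$X_h=\sum_{t<h}B_t\mathbf 1\{Y_t\ge h-t+1\}.$$
This is a sum of independent Bernoulli variables, with mean at most $(1-2\eta)n$ and variance at most $n$.

Consider the last untriggered step before $h$, if there is one. Fewer than $\eta n$ of the units busy at $h$ were rented at or before it. All the others are counted in $X_h$. A stockout at $h$ thus requires $X_h\ge(1-\eta)n$. By Chebyshev's inequality, this has probability at most $1/(\eta^2n)\le\eta$.

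Each step therefore produces a rental with probability at least $(1-2\eta)(1-\eta)\ge1-3\eta$. The same argument applies to $\mathbb P^{\rm ind}$, where every busy unit is counted in $X_h$. □

### A.6 Proof of Theorem 4.2

(a) We define mean count vectors $\bar{\mathbf s}_h$, starting from the all-idle state. Given $\bar{\mathbf s}_h$, choose one coordinate with probability proportional to its entry, and place all $n$ units there. This random state has mean $\bar{\mathbf s}_h$. Apply a maximizing action in (2). Let $x_h$ be the probability of a rental, and let $\bar{\mathbf s}_{h+1}$ be the mean next state.

Since the certificate is affine,
$$\hat V_h(\bar{\mathbf s}_h)\le(1+\eta)x_h+\hat V_{h+1}(\bar{\mathbf s}_{h+1}).$$
Its value is thus at most $(1+\eta)X$, where $X=\sum_hx_h$. A rental is possible only when the idle coordinate is chosen, so
$$x_h\le1-\frac1n\sum_{t<h}x_tS(h-t+1).$$
Let $d=\sum_{l=2}^DS(l)\ge(n-1)(1-\eta)\ge(1-2\eta)n$, and note that $d\le n$. Summing over $h$ gives $X\le H-(d/n)(X-D)$. Hence $X\le(H+D)/(2-2\eta)$, and the value is at most
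$$\frac{(1+\eta)^2}{2-2\eta}H\le\Big(\frac12+2\eta\Big)H\le\Big(\frac12+\epsilon\Big)(1-3\eta)H.$$
Now apply Proposition 4.2.

(b) Each product has one unit, so $\mathbb P\hat V_{h+1}$ depends only on the marginal return probabilities. A certificate for $\mathbb P^{\rm ind}$ is therefore also a certificate for $\mathbb P^{\rm sh}$. By Proposition 4.2, its value is at most
$$(1-1/e+4\eta)H\le(1-1/e+\epsilon)(1-3\eta)H\le(1-1/e+\epsilon)V^*.\qquad\square$$

## Appendix B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Choose $\sigma$ uniformly. Couple the runs under $\mathbb P^{\rm sh}$ and $\mathbb P^\sigma$ by using the same common coins and the same internal randomness. They agree until the first triggered step.

The run under $\mathbb P^{\rm sh}$ is independent of $\sigma$. Each of its configurations meets the trigger condition for at most a $2^{-\eta N}$ fraction of the secrets. So the runs ever differ with probability at most $T2^{-\eta N}\le\eta$.

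Revenue per step is at most $1+\eta$. By Proposition 4.2, the expected revenue averaged over $\sigma$ is at most
$$(1-1/e+4\eta)T+\eta(1+\eta)T\le(1-1/e+6\eta)T.$$
Fix a secret for which this bound holds. Since $\alpha\le1$ and $V^*\ge(1-3\eta)H$,
$$Reg_\alpha(T)\ge(\alpha-3\eta)T-(1-1/e+6\eta)T=\eta T.\qquad\square$$

### B.2 Proof of Theorem 5.2

*Concentration.* Each kind has at most $D$ statistics in $[0,1]$: the revenue divided by $R$, and the indicators of reaching periods $2,\dots,L$. Fix a kind and a statistic. Let $\xi_t$ be the centered statistic of the $t$-th offer of that kind, or zero if there is no such offer.

Given the history when that offer is made, $\xi_t$ has mean zero and lies in an interval of length one. It is known when offer $t+D$ is made. So each residue class of $t$ modulo $D$ is a martingale difference sequence. Hölder's inequality and Hoeffding's lemma give
$$E\exp\Big(z\sum_{t\le m}\xi_t\Big)\le\prod_{a=1}^D\Big[E\exp\Big(Dz\sum_{t\le m,\ t\equiv a}\xi_t\Big)\Big]^{1/D}\le e^{Dz^2m/8}.$$
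The mean of the first $m$ samples thus deviates by more than $rad(m)$ with probability at most $2e^{-\ell}$.

There are $Q=NMGD$ kinds. Let $\mathcal E_k$ be the event that all normalized estimates at the start of episode $k$ are within their radii. A union bound over kinds, statistics and $m\le T$ gives $P(\mathcal E_k)\ge1-1/T$.

*One episode.* Condition on a history in $\mathcal E_k$. The table is then optimistic. Taking $A=\{u\}$ in (3) gives $\mu_{u,h}\le R$. For an offer of kind $o$, the index therefore exceeds $\Delta_h$ by
$$(\bar v_o-v_o)+\sum_{l=2}^{L_h}(S_o(l)-\bar S_o(l))\mu_{u,h+l-1}\le2DR\,rad(m_o).$$
By (4), (3) and Theorem 4.1, the conditional expected revenue is at least
$$\alpha_0V^*-2DR\,E\sum_{\text{offers in episode }k}rad(m_o).$$
Since $V^*\le HR$, episodes in which $\mathcal E_k$ fails add at most $KHR/T=R$ to the regret.

*Sum of the radii.* For each kind, at most $2H$ offers occur in episodes that start with $m_o<H$. In any later episode, the $t$-th offer of that kind has $m_o\ge t/2$, so its radius is at most $\sqrt{D\ell/t}$. There are at most $T$ offers in total. By the Cauchy–Schwarz inequality, the radii sum to at most $2HQ+2\sqrt{D\ell QT}$. Multiplying by $2DR$ proves the theorem. □

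### B.3 Proof of Corollary 5.2.1

The lower bound follows from Theorem 5.2, since $(H-D+1)/(H+D-1)\ge(\rho-1)/(\rho+1)$.

For the upper bound, fix $\epsilon\in(0,1/e]$ and use $\mathcal I(N,c_0)$ with $H=\lceil D\max\{\rho,1/\eta\}\rceil$. All instance parameters are $O(N)$. Let $T$ be the largest multiple of $H$ not exceeding $\eta2^{\eta N}$. Theorem 5.1 gives $(1-1/e+\epsilon)$-regret at least $\eta T$. For large $N$, this exceeds any fixed bound ${\rm poly}(N)\,T^{1-\beta}$. □
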